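# THE OPTIMAL SUPERLINEAR RATE OF TIME-PARALLEL ALGORITHMS FOR DIFFERENTIAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel iteration of Wu and Chen for differential linear complementarity problems solves one complementarity problem at each of $J$ time points per round. After $k$ rounds its distance to the time-discrete solution is at most $C^k/k!$. We determine how far this rate can be improved by deterministic algorithms that use the complementarity solver as a black box and call it $O(J)$ times per round. The state dimension $m$ is fixed, the size of the complementarity system is arbitrary, and $J\ge 8k$. For P-matrices no algorithm has worst-case error below $c^k/k!$, even if $m=1$ and the solver returns derivatives and performs implicit steps. For Z-matrices, under a feasibility assumption and a Lipschitz assumption, the optimal error is $(k!)^{-1+o(1)}$ if each time point receives a bounded number of calls per round. It drops to $(k!)^{-1-1/m+o(1)}$ if $2J$ calls per round may be distributed freely among the time points. This faster rate is attained by a cutting-plane iteration that exploits the convexity of the least-element solution.

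**Key words.** dynamic complementarity problems, parallel computation, superlinear convergence, lower bounds

**AMS subject classifications.** 65Y05, 65Y20, 65L05, 90C33

## 1. Introduction.

Consider the differential linear complementarity problem (DLCP)

$$\dot x(t)=Ax(t)+By(t)+f(t),\qquad 0\le y(t)\perp Nx(t)+g(t)+My(t)\ge0,\qquad t\in(0,T),\tag{1.1}$$

with $x(0)=x_0$, $x(t)\in\mathbb R^m$, $y(t)\in\mathbb R^n$, and continuous $f,g$. It couples an ODE to a linear complementarity system (LCS). Let $h=T/J$ and $t_j=jh$. For a trial state $\xi\in\mathbb R^m$, let $y_j(\xi)$ solve the linear complementarity problem (LCP)

$$0\le y\perp N\xi+g(t_j)+My\ge0,$$

and put $F_j=By_j$. If $M$ is a P-matrix (all principal minors positive), the solution is unique. If $M$ is a Z-matrix (all off-diagonal entries nonpositive) and the LCP is feasible, we take the least element of the feasible set, which is a solution [2].

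Implicit time-stepping for (1.1) solves $J$ LCPs with the matrix $M^h=M+hN(I-hA)^{-1}B$, one after another [1]. Wu and Chen [17] instead interpolate $y$ linearly and integrate the ODE by numerical Laplace inversion. Their discrete system has the form

$$x_j=\eta_j+h\sum_{l=1}^jK_{jl}F_l(x_l),\qquad j=1,\dots,J,\tag{1.2}$$

where $K_{jl}\in\mathbb R^{m\times m}$ and $\eta_j$ collects the contributions of $x_0$, $y(0)$, and $f$. They solve it by the iteration

$$x_j^{i+1}=\eta_j+h\sum_{l=1}^jK_{jl}F_l(x_l^i),\tag{1.3}$$

in which the $J$ LCPs of a round are independent. They obtain an error bound $C^k/k!$ for P-matrices and carry it over to Z-matrices on an interval short enough to keep the iterates feasible. Nonlinear problems are treated in [18].

We ask whether a different use of $O(J)$ solves per round can do better, and whether the answer is the same for the two matrix classes. Fix an integer $w\ge2$. An algorithm has *fixed load* if it makes at most $w$ solves at each time point in each round. It has *free load* if it makes at most $wJ$ solves per round, at any time points. For the problem classes and deterministic black-box algorithms of section 2.1, with $m$ fixed, $k$ large, and $J\ge8k$, we prove the following bounds on the best worst-case distance to the solution of (1.2) after $k$ rounds.

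| Matrix | Load | Lower bound | Upper bound |
|---|---|---|---|
| P | fixed or free | $(c/k)^k$ | $(C/k)^k$ |
| Z | fixed | $\big(c/(k\log k)\big)^k$ | $(C/k)^k$ |
| Z | free | $\big(c/(k^{1+1/m}\log k)\big)^k$ | $\big(C(\log k)^{1/m}/k^{1+1/m}\big)^k$ |

The first two upper bounds are those of (1.3). The three lower bounds and the last upper bound are, to our knowledge, new. Thus the power of $k!$ in [17] can be raised in exactly one of the four cases, and there it can be raised exactly to $1+1/m$. In our examples $n$ grows with $k$ and $J$.

Iteration (1.3) is of Picard–Lindelöf type. For linear systems, its acceleration was studied by Nevanlinna [12] and Lubich [8]. Skeel and Tam [16] found limits to parallelism within explicit methods, and Kacewicz [6] studied the parallel complexity of smooth initial value problems. Convergence results for particular schemes, such as parareal and parallel Newton methods, can be found in [4, 5]. Lower bounds on the number of rounds of arbitrary algorithms usually hide one new direction per round and therefore need a large dimension; see [10] and, recently, [3]. Our lower bounds hold for a scalar state, because the information is hidden at successive times and scales.

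Several ingredients are borrowed. Changing a function only where it has not been evaluated is the resisting-oracle argument of [11]. Evaluating several trial states at one time point goes back to Nievergelt [13], surrogates built from all past evaluations appear in [14], and cutting-plane models are due to Kelley [7]. Lemma 3.1 is a quantitative form of the semismoothness of convex functions [9], and our use of it resembles Radzik's analysis of Newton's method [15].

Section 2 fixes the model and treats P-matrices. Section 3 gives the faster algorithm for Z-matrices and the corresponding lower bounds, and section 4 concludes. The matrices of the examples are constructed in Appendix A.

## 2. The model and the optimal rate for the P-matrix LCS.

Unmarked norms are maximum norms, so balls are cubes. Let $\Omega$ be the closed unit ball of $\mathbb R^m$. We write $u_+=\max\{u,0\}$, and $B^\pm$ for the entrywise positive and negative parts of $B$.

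LEMMA 2.1 (see [1, Corollary 2.1 and Theorem 2.3]). *Let $M$ be a P-matrix or a Z-matrix, and let $L$ be the largest value of $\|M_{S,S}^{-1}\|$ over its nonsingular principal submatrices. The unique (respectively, least-element) solution of $0\le y\perp q+My\ge0$ is an $L$-Lipschitz function of $q$ on the set of $q$ for which the problem is feasible.*

**2.1. Problems and algorithms.** We normalize $T=1$, $x_0=0$, and $\|K_{jl}\|\le1$; a larger bound on $K_{jl}$ can be moved into $B$. Fix $m$, $J$, and $\Lambda>0$. We consider two classes of systems (1.2). In both, $n$ is arbitrary and (1.2) is assumed to have a solution with all $x_j\in\Omega$.

- In the class $\mathcal P$, $M$ is a P-matrix and $L\|B\|\|N\|\le\Lambda$.
- In the class $\mathcal Z$, $M$ is a Z-matrix, the LCPs are feasible for all $\xi\in2\Omega$, and the maps $B^\pm y_j$ are $\Lambda$-Lipschitz on $2\Omega$.

The product $L\|B\|\|N\|$ is the constant used in [17]. By Lemma 2.1, the Lipschitz condition in $\mathcal Z$ holds whenever this product is at most $\Lambda$. Feasibility on a ball corresponds to [17, (3.5)].

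An algorithm is deterministic and knows $k$, $\Lambda$, $\eta_j$, $K_{jl}$, $B$, and $N$. It learns about $M$ and $g$ only through *solves*. In a solve it submits an index $j$, a vector $\zeta\in\mathbb R^m$, and a matrix $H\in\mathbb R^{m\times m}$. The solver returns some point $\xi$ with

$$\xi=\zeta+HF_j(\xi),\tag{2.1}$$

together with the germ of $y_j$ at $\xi$, or reports that there is no such point. We say that $\xi$ has been *visited* at $j$. The germ determines $y_j(\xi)$ and all directional and generalized derivatives of $y_j$ there. The choice $H=0$ is the solve used in (1.3), and it is the only one needed for our upper bounds. Other choices give LCPs with the matrix $M+NHB$, including $M^h$.

The requests of a round may depend arbitrarily on the answers of earlier rounds, and computation between rounds is free. After $k$ rounds the algorithm outputs $\tilde x_1,\dots,\tilde x_J$. For a class $\mathcal C$, let $E_k^{\rm fix}(\mathcal C)$ and $E_k^{\rm free}(\mathcal C)$ be the infima, over algorithms with fixed and free load, of the worst-case value of $\max_j\|\tilde x_j-x_j\|$. Clearly $E_k^{\rm free}\le E_k^{\rm fix}$. This error is the one used in the stopping rule [17, (4.1)].

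We always assume $k\ge\Lambda$ and $J\ge8k$. Then $4\Lambda h\le1$, and the solution of (1.2) in $\Omega$ is unique.

LEMMA 2.2. *Let $G_l:\mathbb R^m\to\mathbb R^m$ be $2\Lambda$-Lipschitz. Then $u_j=\eta_j+h\sum_{l\le j}K_{jl}G_l(u_l)$ has a unique solution. If $v_j=\eta_j+h\sum_{l\le j}K_{jl}(G_l(v_l)+d_l)$, then*

$$\|u_j-v_j\|\le C_1h\sum_{l\le j}\|d_l\|,\qquad C_1=2e^{4\Lambda}.$$

*Proof.* The equation for $u_j$ is a contraction with factor at most $1/2$. The errors $e_j=\|u_j-v_j\|$ satisfy $e_j\le4\Lambda h\sum_{l<j}e_l+2h\sum_{l\le j}\|d_l\|$. Apply the discrete Gronwall inequality. ∎

Our lower bounds hold for any given discretization with

$$\eta_j=0,\qquad K_{jl}=\kappa_{jl}I,\qquad \tfrac14\le\kappa_{jl}\le1\quad(l\le j).\tag{2.2}$$

For $A=-I$, $f=0$, and $By(0)=0$, exact integration of the linear interpolant gives $\eta_j=0$ and $\kappa_{jl}\in[e^{-1},1)$. Hence (2.2) covers the scheme of [17] once its contour quadrature is accurate enough.

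**2.2. Optimality of the factorial rate.** The next lemma, proved in Appendix A, turns a Lipschitz field into a P-matrix LCP whose solution reveals only local information.

LEMMA 2.3. *Let $\ell=\Lambda/(20m)$ and $\delta>0$. There are matrices $B,N$ and a P-matrix $M$, with $L\|B\|\|N\|\le\Lambda$, having the following property. To each $\ell$-Lipschitz $G:\mathbb R^m\to\mathbb R^m$ that vanishes outside $\frac12\Omega$ one can assign a vector $g[G]$ such that the solution $y(\xi)$ of $0\le y\perp N\xi+g[G]+My\ge0$ satisfies:*

1. *$\|By(\xi)-G(\xi)\|\le\delta$ for all $\xi$, and $By\equiv0$ if $G\equiv0$;*
2. *the germ of $y$ at $\xi$ depends only on the restriction of $G$ to $\xi+\delta\Omega$.*

THEOREM 2.4. *Let $m,w\ge1$, $k\ge\Lambda$, and $J\ge8k$.*

1. *Both $E_k^{\rm fix}(\mathcal P)$ and $E_k^{\rm fix}(\mathcal Z)$ are at most $(4\Lambda)^k/k!$.*
2. *With an absolute constant $c_0>0$,*

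$$E_k^{\rm free}(\mathcal P)\ge\left(\frac{c_0\Lambda}{m\,k\,w^{1/m}}\right)^{k+1}.\tag{2.3}$$

*Note.* The first statement is the discrete form of the bound in [17]. For the second, an algorithm with free load can concentrate its solves on any one short time window. We therefore maintain $k$ sequences of windows at once and control the geometric mean of their uncertainties.

*Proof.* For the first statement, run (1.3) from zero, projecting the iterates onto $\Omega$ in the class $\mathcal Z$. The errors satisfy $e_j^0\le1$ and $e_j^{i+1}\le2\Lambda h\sum_{l\le j}e_l^i$. Hence $e_j^k\le(2\Lambda h)^k\binom{J+k-1}{k}\le(4\Lambda)^k/k!$.

For (2.3), fix an algorithm and assume (2.2).

Part A: *the construction.* Put $\nu=\lfloor J/(3k)\rfloor$ and $\gamma=\ell\nu h$. Then $\nu\ge J/(6k)$ and $\ell/(6k)\le\gamma\le1/8$. Let $I_1,\dots,I_{3k}$ be consecutive windows of $\nu$ indices, let $I_a=\emptyset$ for $a>3k$, and write $I_{i,s}=I_{2s+i-2}$ for $s\ge1$. The window $I_{i+1,s}$ directly follows $I_{i,s}$. By parity it is disjoint from every $I_{i,s'}$.

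Starting from $G_j^0=0$ and $X_j^0=0$, we construct fields $G_j^i$ and trajectories $X^i$ in stages $i=1,\dots,k+1$. Solves are answered with the LCP that Lemma 2.3 assigns to the current field, for a value of $\delta$ specified in Part D. The maps $F_j$ are then bounded and continuous, so (2.1) is solvable by Brouwer's theorem.

Stage $i$ starts with radii $\rho_{i,s}>0$ and sets $D_{i,s}\subseteq I_{i,s}$ with $|D_{i,s}|\ge\nu/2$, for $1\le s\le k$. Initially $\rho_{1,s}=1/4$ and $D_{1,s}=I_{1,s}$. Scan $s=1,\dots,k$. *Select* $s=1$, and select each later $s$ whose radius is at least twice the last selected radius. For every $s\ge1$, let $R_{i,s}$ be the radius of the last selected index not exceeding $s$. Then $R_{i,s}$ is nondecreasing in $s$, $R_{i,s}\ge\rho_{i,s}/2$ for $s\le k$, and the selected radii up to $s$ sum to at most $2R_{i,s}$.

A vector $\lambda_i\in\Omega$ will be chosen below. For selected $s$ and $j\in D_{i,s}$, add a bump of radius $\rho=\rho_{i,s}$:

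$$G_j^i(\xi)=G_j^{i-1}(\xi)+\ell\lambda_i\min\big\{\rho,\ (2\rho-\|\xi-X_j^{i-1}\|)_+\big\}.$$

Leave the other fields unchanged. The bump is constant on its *plateau* $X_j^{i-1}+\rho\Omega$. Set

$$X_j^i=X_j^{i-1}+\beta_{i,j}\lambda_i,\qquad \beta_{i,j}=\ell h\sum_{s\ \rm selected}\rho_{i,s}\sum_{l\in D_{i,s},\ l\le j}\kappa_{jl}.$$

By (2.2),

$$\beta_{i,j}\le2\gamma R_{i,s}\quad(j\in I_a,\ a\le2s+i-1),\qquad\beta_{i,j}\ge\gamma R_{i,s}/8\quad(j\in I_{i+1,s}).\tag{2.4}$$

For $i\le k$, round $i$ is answered during stage $i$. We first answer the requests outside $\bigcup_sI_{i,s}$, where the fields do not depend on $\lambda_i$. We then choose $\lambda_i$ and answer the remaining requests using $G^i$. In particular, the points visited in the windows $I_{i+1,s}$ during rounds $1,\dots,i$ are known before $\lambda_i$ is chosen.

For $j\in I_{i+1,s}$, let $d_j\in[0,\infty]$ be the distance from $X_j^i$ to the points visited at $j$ in these rounds. For $s\le k$, let $\rho_{i+1,s}$ be the largest $\rho\le\gamma R_{i,s}/24$ such that $d_j\ge3\rho$ for at least half of the indices $j\in I_{i+1,s}$. Let $D_{i+1,s}$ be the set of these indices. Then

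$$R_{i+1,s}\le\gamma R_{i,s}/24\qquad(s\ge1).\tag{2.5}$$

Part B: *the bumps are nested.* Suppose that $j\in I_{i,s}$ receives a bump of radius $\rho=R_{i,s}$ at stage $i$. By (2.4) and (2.5), for all $i'\ge i$,

$$\|X_j^{i'}-X_j^{i-1}\|\le2\gamma\rho\sum_{r\ge0}(\gamma/24)^r\le\rho/2.$$

A later bump at $j$ has radius $R_{i',s'}$ with $i'>i$ and $s'\le s$, which is at most $\rho/4$. Its support therefore lies in the plateau of the earlier bump.

It follows that every $G_j^i$ is $\ell$-Lipschitz. Moreover, $X_j^i$ lies on the plateaus of all bumps of $G_j^i$, so

$$X_j^i=h\sum_{l\le j}\kappa_{jl}G_l^i(X_l^i).\tag{2.6}$$

The same geometric series gives $\|X_j^i\|\le1/8$, and all the fields vanish outside $\frac12\Omega$.

Part C: *the choice of $\lambda_i$ for $i\le k$.* Call a point visited at $j\in I_{i+1,s}$ in rounds $1,\dots,i$ *close at stage $i$* if it is within $3\gamma R_{i,s}$ of $X_j^{i-1}$. Let $q_i$ be the number of close points, counted over all $s\ge1$ and all such $j$. Let $\bar q_s$ be their mean number per index of $I_{i+1,s}$, for $s\le k$.

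Draw $\lambda_i$ uniformly from $\Omega$. By (2.4), only close points can be within $\gamma R_{i,s}$ of $X_j^i$, and for each close point $p$,

$$\Pr\{\|X_j^i-p\|\le u\gamma R_{i,s}/8\}\le u^m,\qquad0<u\le1.\tag{2.7}$$

We require two events.

The first is that at most $q_i/2$ close points are within $\gamma^2R_{i,s}/8$ of the corresponding $X_j^i$. By (2.7) with $u=\gamma$ and Markov's inequality, it has probability at least $3/4$.

For the second, put

$$U_s=\log\frac{\gamma R_{i,s}}{24\rho_{i+1,s}}\ge0,\qquad V_s=\big(mU_s-\log(1+2\bar q_s)\big)_+.$$

If $U_s>t\ge0$, more than half of the indices in $I_{i+1,s}$ have $d_j<e^{-t}\gamma R_{i,s}/8$. By (2.7), this has probability at most $2\bar q_se^{-mt}$. Hence $\mathbb EV_s\le1$, and the event $\sum_{s\le k}V_s\le2k$ has probability at least $1/2$. We fix a $\lambda_i$ for which both events occur.

We claim that $q_i\le4wJ$. Suppose that $p$ was visited at $j$ by round $i$ and is close at stage $i+2$. Then $j\in I_{i+3,s-1}=I_{i+1,s}$ for some $s\ge2$, and

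$$\|p-X_j^i\|\le3\gamma R_{i+2,s-1}+2\gamma R_{i+1,s}\le\gamma^2R_{i,s}/8.$$

The first event therefore gives $q_{i+2}\le q_i/2+2wJ$. Since $q_1,q_2\le2wJ$, the claim follows.

Consequently $k^{-1}\sum_{s\le k}\bar q_s\le4wJ/(k\nu)\le24w$. The second event and the concavity of the logarithm give

$$\frac mk\sum_{s\le k}U_s\le2+\log(1+48w)\le\log(400w).\tag{2.8}$$

In particular, the new radii are positive. Let $\bar\rho_i$ be the geometric mean of $\rho_{i,1},\dots,\rho_{i,k}$. Since $R_{i,s}\ge\rho_{i,s}/2$,

$$\bar\rho_{i+1}\ge\gamma_*\bar\rho_i,\qquad\gamma_*=\frac{\gamma}{48(400w)^{1/m}}.\tag{2.9}$$

Part D: *two indistinguishable problems.* Every selected radius at stage $i$ is at least $\rho_{i,1}$. By (2.8), it is therefore at least

$$\rho_{\min}=\tfrac14\big(\gamma(400w)^{-k}/24\big)^k,$$

a number that does not depend on the algorithm. Each bump is supported at distance at least $\rho_{\min}$ from all points previously visited at its index. If $\delta<\rho_{\min}$, Lemma 2.3 shows that it changes none of the germs already returned. Thus all earlier answers, including (2.1), remain valid.

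At stage $k+1$ take $\lambda_{k+1}=\pm(1,\dots,1)^\top$. For each sign, let $g$ be continuous with $g(0)=g[0]$ and $g(t_j)=g[G_j^{k+1}]$. The two problems give the same answers in all $k$ rounds. Their points $X_J^{k+1}$ are at distance $2\beta_{k+1,J}$, and

$$\beta_{k+1,J}\ge\gamma R_{k+1,k}/8\ge\gamma\bar\rho_{k+1}/16\ge\gamma\gamma_*^k/64\ge\tfrac34\gamma_*^{k+1}.$$

By (2.6) and Lemma 2.2, the solution of each problem is within $C_1\delta$ of its $X^{k+1}$. Take $\delta<\rho_{\min}$ with $C_1\delta\le\gamma_*^{k+1}/4$. Then both problems belong to $\mathcal P$, and on one of them the error is at least $\gamma_*^{k+1}/2$. Since $\gamma\ge\Lambda/(120mk)$, this proves (2.3). ∎

*Remark 2.1 (smooth source terms).* Fix an integer $r\ge1$ and start with $\rho_{1,s}=c_rh^r$ for a small constant $c_r$. The formulas in Appendix A give $\|g(t_j)-g(0)\|\le2c_rh^r$, so $g$ can be chosen smooth with its derivatives of orders $1,\dots,r$ bounded by 1. The lower bound is multiplied only by $4c_rh^r$. It keeps the form $(c/k)^k$ when $J\le2^k$.

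## 3. The optimal rates for the Z-matrix LCS.

In this section $c$, $C$, and $k_0$ depend only on $m$, $\Lambda$, and $w$.

For a Z-matrix, a convex combination of $y_j(\xi)$ and $y_j(\xi')$ is feasible at the same combination of $\xi$ and $\xi'$. It therefore dominates the least element there, so each component of $y_j$ is convex. Hence in the class $\mathcal Z$,

$$F_j=B^+y_j-B^-y_j,$$

and the $2m$ components of $B^\pm y_j$ are convex and $\Lambda$-Lipschitz on $2\Omega$. Their sum $\Psi_j$ is convex and $\Lambda_1$-Lipschitz, with $\Lambda_1=2m\Lambda$.

The following lemma says that the tangent planes of a convex function can predict its value at a given point badly on only a few scales.

LEMMA 3.1. *Let $\Psi:\mathbb R^m\to\mathbb R$ be convex and $\Lambda_1$-Lipschitz, and let $x\in\mathbb R^m$. For $i=1,\dots,k'$, where $k'\le k$ and $4\Lambda_1k\ge1$, let $\|p_i-x\|\le\mu_i$ and $\sigma_i\in\partial\Psi(p_i)$. Suppose that $0<\mu_{i+1}\le\mu_i/(4\Lambda_1k)$. Then the numbers $D_i=\Psi(x)-\Psi(p_i)-\sigma_i^\top(x-p_i)$ satisfy*

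$$\sum_i(D_i/\mu_i)^m\le C.$$

*Proof.* Put $\mu_{k'+1}=\mu_{k'}/(4\Lambda_1k)$. For $u\in\partial\Omega$ let $\omega_t(u)=(\Psi(x+tu)-\Psi(x))/t$. This is nondecreasing in $t>0$, $\Lambda_1$-Lipschitz in $u$, and bounded by $\Lambda_1$ in absolute value.

The terms with $D_i/\mu_i<1/k$ contribute at most 1. For any other term put $d=D_i/\mu_i$ and write $p_i=x+\rho u$ with $u\in\partial\Omega$. Since $D_i\le2\Lambda_1\rho$, we have $d\le2\Lambda_1$ and $\rho\ge2\mu_{i+1}$. Also $\sigma_i^\top u=\omega_\rho(u)+D_i/\rho$. The subgradient inequality at $p_i$ now gives

$$\omega_{2\mu_i}(u)\ge\omega_\rho(u)+\frac{2\mu_i-\rho}{2\mu_i}\,\frac{D_i}{\rho}\ge\omega_{2\mu_{i+1}}(u)+\frac d2.$$

The function $\omega_{2\mu_i}-\omega_{2\mu_{i+1}}$ is nonnegative and $2\Lambda_1$-Lipschitz. It is therefore at least $d/4$ within distance $d/(8\Lambda_1)$ of $u$. Its mean over the $(m-1)$-dimensional surface $\partial\Omega$ (two points if $m=1$) is at least $cd^m$. These means, taken over all $i$, telescope to at most $2\Lambda_1$. ∎

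**3.1. Derivation of the algorithm.** We number the rounds $i=0,\dots,k-1$ and start from $x^0=0$. Round $i$ visits $x_j^i$ at every $j$, together with some additional points of $\Omega$ described below. Each visit supplies a tangent plane to each component of $B^\pm y_j$.

After round $i$, replace each of these components by the maximum of all its tangent planes found so far. Taking the difference gives a $2\Lambda$-Lipschitz model $G_j^i$ of $F_j$ on $\mathbb R^m$. Solve (1.2) with $G^i$ in place of $F$, and project the result onto $\Omega$ to obtain $x^{i+1}$. This step involves no LCP.

Let $\Gamma_j^i$ be the sum of the $2m$ gaps between the components and their models. On $2\Omega$ it is $2\Lambda_1$-Lipschitz and dominates $\|F_j-G_j^i\|$. It vanishes at the points visited at $j$ up to round $i$, and a later visit reveals its value at the visited point.

It remains to place the additional points. Divide $\{1,\dots,J\}$ into $k$ consecutive nonempty windows $I_1,\dots,I_k$ of at most $2J/k$ indices each. Write $\langle\cdot\rangle_a$ for the mean over $j\in I_a$. For a nonnegative function $v$ of the window number, put

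$$(\mathcal Tv)(a)=\max_{a'\le a}2^{a-a'}v(a').$$

The operator $\mathcal T$ is monotone, positively homogeneous, and idempotent. Moreover $\mathcal Tv\ge v$ and $\sum_{a'\le a}v(a')\le2(\mathcal Tv)(a)$.

Let $C_2=4C_1$ and $s_*=1+\lceil9\log_2k\rceil$. Starting from $r_0(a)=2^a$ and $n_0=\dots=n_3=1$, define for $0\le i\le k-4$

$$\mu_i=\frac{2r_i}{n_i},\qquad b_i(a)=\frac1k+\frac{\langle\Gamma_j^i(x_j^{i+3})\rangle_a}{\mu_i(a)},\qquad r_{i+1}=\frac{C_2}k\,\mathcal T(b_i\mu_i),\tag{3.1a}$$

and, with $\Sigma_i=\sum_ab_i(a)^m$,

$$u_{i+4}(a)=\frac{k}{4s_*\Sigma_i}\sum_{a'\le a}2^{a'-a}b_i(a')^m,\qquad n_{i+4}=\max\big\{1,\lfloor u_{i+4}^{1/m}\rfloor\big\}.\tag{3.1b}$$

These quantities are available after round $i+3$. Thus $n_i$ and $r_{i-3}$ are known when round $i\ge4$ begins. We shall see that $r_i$ bounds the error and $\mu_i$ is a mesh width. The number $b_i(a)$ measures how badly the model failed in window $a$, and (3.1b) sends solves to the windows at and just after such failures.

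If $n_i(a)=1$, round $i$ visits no additional points in $I_a$. Otherwise, for each $j\in I_a$ and each $s=0,\dots,s_*-1$, divide the cube

$$x_j^i+2^{-s}r_{i-3}(a)\,\Omega\tag{3.2}$$

into $n_i(a)^m$ equal subcubes, and visit the projections of their centers onto $\Omega$. Since $\sum_au_i(a)\le k/(2s_*)$, there are at most $(2J/k)s_*\sum_au_i(a)\le J$ additional points. The algorithm therefore makes at most $2J$ solves per round, all of them feasible.

**3.2. Convergence of the algorithm.**

THEOREM 3.2. *For $k\ge k_0$, $J\ge8k$, and every problem in $\mathcal Z$, the algorithm of section 3.1 satisfies*

$$\max_j\|x_j^k-x_j\|\le\left(\frac{C(\log k)^{1/m}}{k^{1+1/m}}\right)^k.\tag{3.3}$$

*Hence $E_k^{\rm free}(\mathcal Z)$ obeys the same bound for $w\ge2$.*

*Proof.* Put $C_3=4C_2(\Lambda_1+1)$ and assume $k\ge\max\{14,\,C_3,\,4\Lambda_1C_3^3,\,1/\Lambda_1\}$. Let

$$e_i(a)=\max_{j\in I_a}\|x_j^i-x_j\|,\qquad\delta_i(a)=\langle\Gamma_j^i(x_j)\rangle_a.$$

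Because $x_j^i$ is visited in round $i$, we have $\delta_i\le2\Lambda_1e_i$. Projection onto $\Omega$ does not increase the distance to $x_j$. Lemma 2.2 thus gives, wherever the additional points lie,

$$e_{i+1}\le\frac{C_2}k\,\mathcal T\delta_i\le\frac{C_3}k\,\mathcal Te_i.\tag{3.4}$$

Part A: *the $r_i$ bound the error.* By construction $\mathcal Tr_i=r_i$ and $e_0\le r_0$. We prove by induction on $i=0,\dots,k-4$ that round $i$ visits a point within $\mu_i(a)$ of $x_j$ for every $j\in I_a$, and that

$$b_i\le\frac{\delta_i}{\mu_i}+\frac2k\le2\Lambda_1+2,\qquad e_{i+1}\le r_{i+1},\qquad k^{-3}r_i\le r_{i+1}\le\frac{C_3}kr_i.\tag{3.5}$$

The previous steps give $e_i\le r_i$. If $n_i(a)=1$, the point $x_j^i$ is near enough. Otherwise $i\ge4$, and the previous steps give $k^{-9}r_{i-3}\le r_i\le r_{i-3}$. One of the cubes (3.2) then has radius in $[r_i(a),2r_i(a)]$. It contains $x_j$, so one of its projected centers is within $\mu_i(a)$ of $x_j$. In both cases $\delta_i\le2\Lambda_1\mu_i$.

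Three applications of (3.4) give $e_{i+3}\le(C_3/k)^3r_i$. Since $n_i\le k$, we have $\mu_i\ge2r_i/k$, and therefore

$$\big|\langle\Gamma_j^i(x_j^{i+3})\rangle_a-\delta_i(a)\big|\le2\Lambda_1(C_3/k)^3r_i(a)\le\mu_i(a)/k.$$

This proves the bounds on $b_i$ in (3.5). It also gives $\delta_i\le b_i\mu_i$, so $e_{i+1}\le r_{i+1}$ by (3.4). The last bounds in (3.5) follow from

$$2k^{-2}r_i\le b_i\mu_i\le4(\Lambda_1+1)r_i.$$

Part B: *the model fails rarely.* By (3.5),

$$\mu_{i+3}\le2(C_3/k)^3r_i\le C_3^3k^{-2}\mu_i\le\mu_i/(4\Lambda_1k).$$

Extend $\Psi_j$ to $\mathbb R^m$ by $\xi\mapsto\min_{z\in2\Omega}(\Psi_j(z)+\Lambda_1\|\xi-z\|)$. The extension is convex and $\Lambda_1$-Lipschitz, and it has the same subgradients on $\Omega$.

Fix $j\in I_a$. Let $p_i$ be the visited point found in Part A, and let $\sigma_i$ be the sum of the $2m$ subgradients recorded there. Each model dominates its tangent plane at $p_i$, so

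$$\Gamma_j^i(x_j)\le\Psi_j(x_j)-\Psi_j(p_i)-\sigma_i^\top(x_j-p_i).$$

Apply Lemma 3.1 to each residue class of $i$ modulo 3. This gives $\sum_{i=0}^{k-4}(\Gamma_j^i(x_j)/\mu_i(a))^m\le C$. Jensen's inequality on $I_a$ and (3.5) then give $\sum_ib_i(a)^m\le C$ for every $a$. Hence

$$\sum_{i=0}^{k-4}\Sigma_i\le Ck.\tag{3.6}$$

Part C: *each failure is compensated four rounds later.* Fix $a$. Following the maximizers in (3.1a) backward gives $a_0\le\dots\le a_{k-4}\le a$ with

$$r_{k-3}(a)=2^a\prod_{i=0}^{k-4}\frac{2C_2\,b_i(a_i)}{k\,n_i(a_i)}.$$

For $i\le k-8$, keep only the term $a'=a_i$ in (3.1b) and use $n_{i+4}\ge u_{i+4}^{1/m}/2$. We obtain

$$\frac{b_i(a_i)}{n_{i+4}(a_{i+4})}\le2\left(2^{a_{i+4}-a_i}\,\frac{4s_*\Sigma_i}k\right)^{1/m}.$$

The differences $a_{i+4}-a_i$ sum to at most $4k$. By (3.6) and the inequality of arithmetic and geometric means, $\prod_{i=0}^{k-8}\Sigma_i\le C^k$. The four unpaired factors $b_i$ are bounded by (3.5). Therefore

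$$r_{k-3}(a)\le C^kk^{-(k-3)}(s_*/k)^{(k-7)/m}.$$

Finally $e_k\le r_{k-3}$ by (3.4). Absorbing fixed powers of $k$ into $C^k$ proves (3.3). ∎

**3.3. Lower bounds.** The bumps of section 2 cannot be used directly here. A bump can be written as a difference of convex functions, but the solver shows both of them, and their values far away may betray its position. We must therefore move the convex functions together with the trajectory. The next lemma, also proved in Appendix A, converts them into an LCP.

LEMMA 3.3. *Let $\mathcal F$ be a finite family of nonnegative, convex, piecewise linear functions on $\mathbb R^m$ that equal $\|\xi\|$ outside $\Omega$. There are $B$, $N$, and a continuous $g$ with the following property. For any maps $\Phi_j^\pm:\mathbb R^m\to\mathbb R^m$, $j=1,\dots,J$, with components in $\mathcal F$, there is a unit lower triangular Z-matrix $M$ such that:*

1. *$B^\pm y_j=\Lambda\Phi_j^\pm$ on $2\Omega$, $F_j=\Lambda(\Phi_j^+-\Phi_j^-)$ on $\mathbb R^m$, and $F_0\equiv0$;*
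2. *the germ of $y_j$ at any point is determined by the germs of $\Phi_j^\pm$ there.*

THEOREM 3.4. *For $m,w\ge1$, $k\ge k_0$, and $J\ge8k$,*

$$E_k^{\rm fix}(\mathcal Z)\ge\left(\frac c{k\log k}\right)^k,\qquad E_k^{\rm free}(\mathcal Z)\ge\left(\frac c{k^{1+1/m}\log k}\right)^k.\tag{3.7}$$

*Note.* The examples satisfy the Lipschitz condition that defines $\mathcal Z$. We do not claim the stronger condition $L\|B\|\|N\|\le\Lambda$ for them.

*Proof.* Fix an algorithm and assume (2.2). Put $\nu=\lfloor J/(4k+4)\rfloor$, so that $1/(16k)\le\nu h\le1/(4k)$. Let $W=w$ for fixed load and $W=8kw$ for free load. In either case, any $2\nu$ indices receive at most $2\nu W$ solves in a round. Set

$$\alpha=\tfrac15(8W)^{-1/m},\qquad\varepsilon=\frac1{1400w\Lambda\log k},\qquad\gamma=\Lambda\varepsilon\alpha\nu h,\qquad r_i=\gamma^i.$$

Then $\gamma\le1/(1400wk\log k)$, and for large $k$,

$$\varepsilon\le\tfrac18,\qquad\gamma\le\frac\alpha8,\qquad42w\gamma\log\frac2\gamma\le\frac1{16k}.\tag{3.8}$$

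We construct maps $\Phi_j^\pm$ with convex 1-Lipschitz components and answer the solves through Lemma 3.3. Every function that can arise is determined by choices from finite sets: subsets of indices, vectors on a fixed grid, and integers not exceeding $1/\gamma$. The family $\mathcal F$ can therefore be fixed before the algorithm starts. All $F_j$ will have compact support, so (2.1) is always solvable.

Part A: *the invariant.* After round $i$, the current system has a solution $X^i$. There are also a block $D_{i+1}$ of $\nu$ indices and a set $O_i$ of *open* indices. The sets $D_1,\dots,D_{i+1},O_i$ follow one another in time, and $F_j\equiv0$ outside $D_1\cup\dots\cup D_i$.

For $j\in D_{i+1}\cup O_i$, all $2m$ components of $\Phi_j^\pm$ equal one function $\phi_j$, and

$$\phi_j(\xi)=c_j+s_j\|\xi-X_j^i\|\quad\text{for }\|\xi-X_j^i\|\le\rho_j,\tag{3.9}$$

where $\frac12\le s_j\le1$ and $0<\rho_j\le r_i$. No point visited at $j$ lies in the interior of this ball. By convexity, $\phi_j$ dominates the cone in (3.9) everywhere. With $\theta_j=6/\lfloor\rho_j/r_{i+1}\rfloor$, where $6/0=\infty$, we require

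$$\rho_j\ge\alpha r_i\quad(j\in D_{i+1}),\qquad s_j-\theta_j\ge\tfrac12\quad(j\in O_i).$$

Initially $X^0=0$, $\phi_j=\|\cdot\|$, $\rho_j=1$, and $D_1=\{1,\dots,\nu\}$. All other indices are open, and $\theta_j\le12\gamma\le1/(4k)$.

Part B: *moving the trajectory and the cones.* Let $\lambda\in\Omega$, $\rho=\alpha r_i$, and $r=r_{i+1}$. For $j\in D_{i+1}$ and $\mu=1,\dots,m$, set

$$\Phi_{j,\mu}^-=\max\{\phi_j,\ c_j+\rho/4\},\qquad\Phi_{j,\mu}^+=\max\{\phi_j,\ c_j+\rho/4+\varepsilon\rho\lambda_\mu\}.\tag{3.10}$$

Both equal $\phi_j$ at distances at least $3\rho/4$ from $X_j^i$. Within distance $\rho/8$ we have $F_j=\Lambda\varepsilon\rho\lambda$. Since $r\le\rho/8$, the new solution is

$$X_j^{i+1}=X_j^i+\beta_j\lambda,\qquad\beta_j=\frac r\nu\sum_{l\in D_{i+1},\ l\le j}\kappa_{jl}.$$

Here $\beta_j\le r$ for all $j$, and $\beta_j\ge r/4$ from the end of the block onward. The functions (3.10) are never changed again.

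For $j\in O_i$, replace $\phi_j$ by

$$\max\big\{\phi_j,\ c_j+2r+(s_j-\theta_j)\|\cdot-X_j^{i+1}\|\big\}.\tag{3.11}$$

At distance $d\ge\rho_j/2$ from $X_j^i$, the new cone is at most $c_j+3r+(s_j-\theta_j)d\le c_j+s_jd$, so the function is unchanged. Since $\theta_j\le1/2$, we have $\rho_j\ge12r$. Hence the ball $X_j^{i+1}+r\Omega$ contains no previously visited point, and the old function is at most $c_j+2r$ on it. On this ball (3.11) therefore equals the new cone. Neither (3.10) nor (3.11) changes an earlier answer.

Part C: *the choice of $\lambda$ for $i<k$.* At an open index $F_j\equiv0$. By (2.1), the set $Q_j$ of points visited there in round $i+1$ does not depend on $\lambda$. The new parameters in (3.9) are

$$c_j'=c_j+2r,\qquad s_j'=s_j-\theta_j,\qquad\rho_j'=\min\{r,\operatorname{dist}(X_j^{i+1},Q_j)\}.$$

Put $z_j=\lfloor\rho_j'/(\gamma r)\rfloor$, so that $\theta_j'=6/z_j$.

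Divide $\Omega$ into $\lceil1/\gamma\rceil^m$ equal subcubes and draw $\lambda$ uniformly from their centers. Since $\beta_j\ge r/4$,

$$\Pr\{\rho_j'<ur\}\le|Q_j|(5u)^m,\qquad\gamma\le u\le1.\tag{3.12}$$

Call the first $2\nu$ open indices *candidates*. By (3.12), the expected number of candidates with $\rho_j'<\alpha r$ is at most $2\nu W(5\alpha)^m=\nu/4$. With probability at least $3/4$, at least $\nu$ candidates have $\rho_j'\ge\alpha r$.

Next we bound the loss of slope. A probability is at most its $m$th root, so (3.12) gives $\Pr\{z_j<t\}\le5\gamma t|Q_j|$ for integers $1\le t\le1/\gamma$. Thus

$$\mathbb E\min\{1,\theta_j'\}\le\mathbb E\frac7{z_j+1}=7\sum_{t\ge1}\frac{\Pr\{z_j<t\}}{t(t+1)}\le35\gamma|Q_j|\log\frac2\gamma+7\gamma.$$

Since $\sum_j|Q_j|\le wJ$, (3.8) and Markov's inequality show that, with probability at least $3/4$,

$$\sum_{j\in O_i}\min\{1,\theta_j'\}\le\frac J{4k}.\tag{3.13}$$

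Fix a $\lambda$ with both properties and answer round $i+1$ with the new functions. Let $D_{i+2}$ consist of $\nu$ candidates with $\rho_j'\ge\alpha r$. Obtain $O_{i+1}$ from $O_i$ by removing all candidates and discarding every index with $s_j'-\theta_j'<1/2$. This restores the invariant.

We must check that enough candidates exist. For a discarded index, the successive values of $\min\{1,\theta_j\}$ sum to more than $1/2$. By (3.13) and the initial bound on $\theta_j$, their total over all indices is at most $J/4$ up to the formation of $O_{k-1}$. At most $J/2$ indices have then been discarded. Hence, for $i\le k-1$,

$$|O_i|\ge J/2-(2k-1)\nu\ge3\nu.$$

Part D: *conclusion.* After round $k$, apply (3.10) on $D_{k+1}$ with $\lambda=\pm(1,\dots,1)^\top$. Both problems are consistent with all answers. Both lie in $\mathcal Z$, since their solutions are bounded by $\sum_{i\ge1}\gamma^i\le1$. These solutions differ at $j=J$ by at least $r_{k+1}/2$, so on one problem the error is at least $\gamma^{k+1}/4$. Since $\gamma\ge c/(kW^{1/m}\log k)$, the two values of $W$ give (3.7). ∎

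## 4. Conclusions.

Among deterministic black-box algorithms with $O(J)$ solves per round, and for fixed state dimension, the iteration of Wu and Chen is optimal for P-matrices up to a factor $C^k$. Derivatives, memory, implicit steps, and redistribution of the solves do not change this. For the Z-matrix class $\mathcal Z$ its power of $k!$ is still optimal under fixed load. Under free load the optimal power is $1+1/m$, so convexity and load balancing help only in combination. For a scalar state this asymptotically halves the number of rounds needed for a given tolerance.

These results are asymptotic. They concern convergence to the discrete solution, and they do not count the work in $\mathbb R^m$ between rounds. They do not determine the number of rounds needed only to reach the discretization error, and the lower bounds do not cover randomized algorithms or fixed $n$. It also remains open whether the logarithms in (3.3) and (3.7) can be removed, and whether (3.7) holds when $L\|B\|\|N\|$ is bounded.

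## Appendix A. Construction of the complementarity systems.

*Proof of Lemma 2.3.* Choose $\tau>0$ with $1/\tau$ an integer, $5m\tau<\min\{\delta,1/2\}$, and $10m\ell\tau\le\delta$. Let $p$ range over $\tau\mathbb Z^m\cap\Omega$. For a scalar 1-Lipschitz function $V$ vanishing outside $\frac12\Omega$, consider the LCP

$$\begin{aligned}
0\le v_{p,\mu}^\pm&\perp v_{p,\mu}^\pm\mp(\xi_\mu-p_\mu)\ge0,\qquad\mu=1,\dots,m,\\
0\le z_p&\perp z_p+\theta+2\textstyle\sum_\mu(v_{p,\mu}^++v_{p,\mu}^-)-2-V(p)\ge0,\\
0\le\theta&\perp\theta-\tau^{-1}\textstyle\sum_pz_p\ge0.
\end{aligned}\tag{A.1}$$

Only its constant term depends on $V$, and $\|N\|=1$. Its matrix is block triangular. Each principal minor equals 1 or $1+s/\tau$, where $s$ is the number of variables $z_p$ included, so it is a P-matrix.

Consider a principal linear system with right-hand side of norm at most 1. Its $v$-variables are at most 1 in absolute value, and eliminating them leaves right-hand sides bounded by $5m$. If $\theta$ is included, it is a convex combination of these right-hand sides. Hence $|\theta|\le5m$, $|z_p|\le10m$, and $L\le10m$.

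The solution of (A.1) satisfies

$$z_p=(u_p-\theta)_+,\qquad\tau\theta=\sum_pz_p,\qquad u_p=2+V(p)-2\|\xi-p\|_1.$$

Let $\bar\xi$ be the projection of $\xi$ onto $\Omega$, and put $U=2+V(\bar\xi)-2\|\xi-\bar\xi\|_1$. Since $\|\xi-p\|_1=\|\xi-\bar\xi\|_1+\|\bar\xi-p\|_1$,

$$u_p\le U-\|\bar\xi-p\|_1,\qquad\max_pu_p\ge U-\tfrac32m\tau.$$

Also $\theta\le(\max_pu_p)_+\le3$ and $\max_pu_p-\theta\le\tau\theta\le3\tau$. Therefore

$$U-5m\tau\le\theta\le U_+.\tag{A.2}$$

In particular, $u_p\le\theta$ whenever $\|\bar\xi-p\|_1\ge5m\tau$. This inequality persists, with the same $\theta$, if $V$ is replaced by another admissible function that agrees with it within distance $5m\tau$ of $\bar\xi$. Such a replacement thus leaves the whole solution unchanged. For $\xi\notin\Omega$ the solution does not depend on $V$ at all.

Now take $m+1$ independent copies of (A.1), with $V_0=0$ and $V_\mu=G_\mu/\ell$, and put $(By)_\mu=\ell(\theta_\mu-\theta_0)$. Then $L\|B\|\|N\|\le20m\ell=\Lambda$. On $\Omega$, (A.2) gives $\|By-G\|\le10m\ell\tau\le\delta$. Outside $\Omega$, both $By$ and $G$ vanish. If $G\equiv0$, all copies coincide and $By\equiv0$. The statement about germs follows from the preceding paragraph, because $5m\tau<\delta$. ∎

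*Proof of Lemma 3.3.* Write $\phi\in\mathcal F$ as $\max\{\ell_1,\dots,\ell_R\}$ with affine $\ell_s$. For each pair $(j,\phi)$, introduce variables $v_1,\dots,v_R$ by

$$0\le v_s\perp v_s-v_{s-1}-\ell_s(\xi)+\ell_{s+1}(\xi)\ge0,\qquad v_0=0,\qquad\ell_{R+1}=\chi_j(t),$$

where $\chi_j$ is continuous, $\chi_j(t_j)=0$, and $\chi_j(t_l)=2$ for $l\ne j$. By induction, $v_s=\max\{\ell_1,\dots,\ell_{s+1}\}-\ell_{s+1}$. The last variable, denoted by $v^{j,\phi}$, thus equals $(\phi-\chi_j)_+$. At time $t_j$ this is $\phi$. At every other grid time it is $(\|\xi\|-2)_+$, because $\phi\le1$ on $\Omega$ by convexity. None of these variables depends on the choice of $\Phi_j^\pm$.

Add $2m$ variables by

$$0\le o_\mu^\pm\perp o_\mu^\pm-\sum_{j=1}^Jv^{j,\Phi_{j,\mu}^\pm}\ge0,$$

and put $By=\Lambda(o^+-o^-)$. The resulting matrix $M$ is a unit lower triangular Z-matrix. The LCP therefore has a unique solution for every $\xi$, which is the least element. Only the last $2m$ rows of $M$ depend on the choice of $\Phi_j^\pm$. At time $t_j$, $j\ge1$,

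$$o_\mu^\pm=\Phi_{j,\mu}^\pm(\xi)+(J-1)(\|\xi\|-2)_+,$$

and at time $t_0$ we have $o^+=o^-$. Both assertions follow. ∎
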